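# Matching the Ideal Convex Averaging Window in Planar Regression, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee's minmax formula bounds the error of univariate total variation denoising by the best bias–variance tradeoff over all intervals around a point. We study this tradeoff in the plane, with arbitrary convex sets in place of intervals. An oracle chooses the size, shape and orientation of its averaging window separately at every point, and bias is measured by the oscillation of the regression function over the window. For uniform random design on the unit square, a regression function with values in $[0,1]$ and sub-Gaussian noise of variance proxy one, we construct a polynomial-time estimator whose integrated squared error is within a factor $C\log^3 n$ of the oracle's tradeoff. No regularity is required of the function or of the oracle's choices. The bound also holds on every parallelogram, with windows confined to it. No estimator satisfies the corresponding pointwise bound, and every minmax formula of local averages with fixed offsets loses a polynomial factor even in integrated loss. The proof rests on an economic covering theorem for arbitrary functions of two variables. Consequences include near-optimal rates when anisotropy and orientation vary arbitrarily in space, and the minimax rate $n^{-4/7}$, up to logarithms, for bounded quasiconcave functions.

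**Keywords.** Locally adaptive regression; local bias–variance tradeoff; convex windows; minmax formulas; economic coverings.

## 1. Introduction

### 1.1 Local adaptivity in the plane

A strong form of local adaptivity asks an estimator to compete with an oracle that selects the best smoothing window at each point [8]. On the line this is possible up to logarithms [11, 19].

Chatterjee [4] found a new route to such bounds. He expressed each fitted value of total variation denoising (TVD) as a minmax of modified local averages. With the penalty tuned for the location $i$, his Theorem 5.1 bounds the error at $i$ by

$$
\min_{J\ni i}\Big\{\operatorname{osc}_J\theta^*+C\sigma\sqrt{\log n/Dist(i,\partial J)}\Big\},
\tag{1}
$$

where $J$ ranges over intervals. His argument for well-posedness uses the fact that intervals are closed under intersection, and he proposes the minmax principle as a general source of locally adaptive estimators.

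Convex sets are the natural planar counterpart of intervals, and they too are closed under intersection. They are also the windows that images call for: near an edge, a good window is long, thin and aligned with the edge. Such windows are widely used in practice [15, 23]. We ask whether any estimator can compete with the best convex window at every point, and whether a minmax formula can.

### 1.2 Main result

Let $\Omega=[0,1]^2$ and $n\ge2$. We observe $n$ independent copies of $(X,Y)$, where

$$
Y=f^*(X)+\epsilon,\qquad X\sim\mathrm{Unif}(\Omega),\qquad
\mathbb E[e^{s\epsilon}\mid X]\le e^{s^2/2}\quad(s\in\mathbb R),
\tag{2}
$$

and $f^*:\Omega\to[0,1]$ is measurable. Other known bounds on the signal and noise reduce to this case by rescaling.

**Definition 1.1 (Ideal error).** The *depth* of $x$ in a convex set $J$ is

$$
D(x,J)=n\,|J\cap(2x-J)|,
$$

where $|\cdot|$ denotes area. For a parallelogram $P\subseteq\Omega$, a function $f$ on $P$ and $x\in P$, let

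$$
\rho_{f,P}(x)=\min\Big\{1,\ \inf_J\big[\operatorname{osc}_Jf+D(x,J)^{-1/2}\big]\Big\}.
$$

The infimum is over all open convex sets $J\subseteq P$.

The depth is the expected number of observations in the largest part of $J$ that is symmetric about $x$. It plays the role of $Dist(i,\partial J)$ in (1). The function $\rho_{f,P}$ is upper semicontinuous, hence measurable.

**Theorem 1.2 (Bias–variance tradeoff over all convex windows).** *Under (2), the estimator $\hat f$ of Definition 3.1 satisfies, for every parallelogram $P\subseteq\Omega$,*

$$
\mathbb E\int_P(\hat f-f^*)^2\ \le\ C\log^3n\ \inf_f\int_P\big\{(f-f^*)^2+\rho_{f,P}^2\big\}.
$$

*The infimum is over measurable $f:P\to[0,1]$, and $C$ is an absolute constant. In particular,*

$$
\mathbb E\int_\Omega(\hat f-f^*)^2\le C\log^3n\int_\Omega\rho_{f^*,\Omega}^2 .
\tag{3}
$$

*The estimator depends only on the data, and it can be evaluated at any point in time polynomial in $n$.*

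In (3) the optimization over windows takes place inside the integral. Nothing links the windows at different points, and there is no charge for the complexity of the map from points to windows.

**Remark 1.1.** Free orientation changes the benchmark polynomially. For the indicator of $\{x_2>x_1\}$, the integral of $\rho^2$ is $O(\log^2n/n)$ by Lemma C.1. With axis-parallel rectangles alone it is at least of order $n^{-1/2}$. Indeed, such a rectangle, centered at distance $s$ from the edge and not crossing it, has area $O(s^2)$.

**Remark 1.2.** The depth cannot be replaced by $n|J|$. That change would give a benchmark of order $1/n$ for indicators of sets with uniformly $C^2$ boundaries, where the minimax risk has order $n^{-2/3}$ [17].

### 1.3 Connection with minmax formulas

Two intervals centered at a point are nested. Two convex sets centered at a point can cross, so that both are large and their intersection is tiny. For this reason the pointwise bound (1) has no planar analogue.

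Crossing also defeats every estimator that is nondecreasing in the responses, and hence every minmax of local averages with fixed offsets. On signals made of at most $3k$ constant rectangles, such estimators have worst-case risk at least of order $\sqrt{k/n}$. The right side of (3) is $k/n$ up to logarithms. Section 2 proves both statements.

### 1.4 Role of planarity

Aggregation can control the error on every triangle at a cost of order $\log n/n$ per triangle. The difficulty is to bound how many triangles are needed. The oracle's windows may overlap heavily in many directions, and each may be used on only a small part of its area.

In the plane, a window on which $f$ is nearly constant is a barrier: windows carrying a different value cannot pass through it. We use this to show that about $n\int\rho^2$ triangles suffice at every level of accuracy. This covering theorem, Theorem 4.1, is the main new ingredient.

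### 1.5 Notation

We write $\operatorname{osc}_Jf=\sup_Jf-\inf_Jf$ and $L=\lceil\log_2n\rceil$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Dyadic intervals are subintervals $[j2^{-l},(j+1)2^{-l})$ of $[0,1)$.

### 1.6 Outline

Section 2 gives the lower bounds. Section 3 defines the estimator, and Section 4 states the covering theorem. Sections 5 and 6 derive local and global rates. Section 7 discusses earlier work and limitations. The remaining proofs are in the appendices.

## 2. Limits of Pointwise Bounds and Minmax Formulas

In this section the noise is independent of $X$ and has any fixed law allowed by (2). A set of area at most $1/n$ contains no design point with probability at least $(1-1/n)^n\ge1/4$.

**Proposition 2.1.** *Let $x$ be the center of $\Omega$. For every estimator $\tilde f$ there is an $f^*$ with $\rho_{f^*,\Omega}(x)\le n^{-1/4}$ and $\mathbb E(\tilde f(x)-f^*(x))^2\ge1/16$.*

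*Proof.* Take the horizontal and vertical strips of width $n^{-1/2}$ centered at $x$, and let $Q$ be their intersection. Let $f_1$ be the indicator of the horizontal strip and $f_0=f_1-\mathbf 1_Q$. Each function is constant on one of the strips, which gives the bound on $\rho$.

Couple the two experiments through the same design and noise. When $Q$ contains no design point, the data coincide, and the two squared errors at $x$ sum to at least $1/2$. The two risks therefore sum to at least $1/8$. ∎

Call $\tilde f$ *order preserving* if, for each design and each $x$, the value $\tilde f(x)$ is nondecreasing in every response. This includes every expression

$$
\min_J\max_I\,[\bar Y_I+c_{I,J}]
$$

whose windows and offsets do not depend on the responses. It also includes maxmin expressions and averages of the two. The TVD formula in [4] has this form for a fixed penalty.

**Theorem 2.2.** *Let $k\le n$ be a perfect square. For every order-preserving estimator $\tilde f$ there is a $\{0,1\}$-valued $f^*$, constant on each of at most $3k$ axis-parallel rectangles tiling $\Omega$, such that*

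$$
\mathbb E\int_\Omega(\tilde f-f^*)^2\ge\frac1{32}\sqrt{\frac kn}.
$$

*Proof.* Divide $\Omega$ into $k$ equal squares. Divide each square into $m=\lceil\sqrt{n/k}\rceil$ equal rows and $m$ equal columns. In each square, choose one of the following $2m$ patterns independently and uniformly:

- the value one on row $i$ and zero elsewhere;
- the value zero on column $j$ and one elsewhere.

Fix one square and the patterns in all the others. The signal using row $i$ lies below the signal using column $j$ except on their crossing $Q_{ij}$, whose area is at most $1/n$. Couple the experiments as above. If $Q_{ij}$ contains no design point, the first fit lies below the second. On $Q_{ij}$ their targets are one and zero respectively, so their squared errors sum to at least $1/2$.

Summing over $i,j$, the $2m$ risks on this square total at least $1/(8k)$. Average over the patterns and sum over the squares. The average risk is at least $1/(16m)$, and $m\le2\sqrt{n/k}$. ∎

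## 3. The Estimator

The estimator balances claims of the form "$f^*\le a$ on the triangle $T$" against claims of the form "$f^*\ge a$ on $T$". The weights of the claims are learned from the data.

Let $\mathcal T=\{2^{-1},\dots,2^{-L}\}$. A *ramp* is a function on $[0,1]$ of one of the forms

$$
\phi(u)=\min\{(u-a)_+,t\},\qquad \phi(u)=-\min\{(a-u)_+,t\},
$$

where $t\in\mathcal T$ and $a\in t\mathbb Z\cap[0,1]$. Let $\Psi$ consist of all functions $\psi(x,u)=\mathbf 1_T(x)\phi(u)$, where $\phi$ is a ramp and $T$ is a triangle with vertices in $\Omega\cap n^{-1}\mathbb Z^2$. Its cardinality $M$ is at most $Cn^7$.

**Definition 3.1.** Set $w_1(\psi)=1$ for all $\psi\in\Psi$. For $i=1,\dots,n$, let $g_i(x)$ be the midpoint of the set of solutions $u\in[0,1]$ of

$$
\sum_{\psi\in\Psi}w_i(\psi)\,\psi(x,u)=0.
\tag{4}
$$

Then put $z_i(\psi)=\psi(X_i,g_i(X_i))$ and

$$
w_{i+1}(\psi)=w_i(\psi)\exp\Big\{\tfrac13z_i(\psi)\big(g_i(X_i)-Y_i\big)-\tfrac16z_i(\psi)^2\Big\}.
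$$

The estimator is $\hat f=n^{-1}\sum_{i=1}^ng_i$.

The left side of (4) is continuous and nondecreasing in $u$. It is nonpositive at $0$ and nonnegative at $1$, so the solutions form a nonempty closed interval. It is also piecewise linear with $O(n)$ known breakpoints. Hence $\hat f(x)$ can be computed with $O(n^9)$ arithmetic operations and exponentials.

**Proposition 3.2.** *Let $g=g_\tau$, where $\tau$ is uniform on $\{1,\dots,n\}$ and independent of the data. For every triangle $T\subseteq\Omega$ and every ramp $\phi$,*

$$
\mathbb E\int_T\Big\{\phi(g)(g-f^*)-\tfrac12\phi(g)^2\Big\}\le\frac{C\log n}{n}.
\tag{5}
$$

*Proof.* Condition on the first $i-1$ observations and on $X_i$. Write $z=z_i(\psi)$ and $e=g_i(X_i)-f^*(X_i)\in[-1,1]$. By (2), the conditional mean of $w_{i+1}(\psi)/w_i(\psi)$ is at most

$$
\exp(ze/3-z^2/9)\le1+ze/3.
$$

Here we used $\exp(v-v^2)\le1+v$ for $v\ge-1/2$. By (4), the total weight is a supermartingale. Thus $\mathbb E\,w_{n+1}(\psi)\le M$, and Jensen's inequality gives $\mathbb E\log w_{n+1}(\psi)\le\log M$.

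The point $X_i$ is independent of $g_i$, and the noise is conditionally centered. So $\mathbb E\log w_{n+1}(\psi)$ equals $n/3$ times the left side of (5). This proves (5) for grid triangles. Rounding the vertices of any other triangle changes it by a set of area $O(1/n)$, and the integrand is bounded by one. ∎

## 4. A Covering Theorem

**Theorem 4.1 (Economic covering).** *Let $P\subseteq\Omega$ be a parallelogram with $n|P|\ge2$. Let $f:P\to\mathbb R$ be any function, let $\rho=\rho_{f,P}$, and let $0<t<1$. There is a family of at most*

$$
Cn\log n\int_P\rho^2
$$

*open triangles in $P$ such that almost every point of $P$ lies in at least one and at most $C\log n$ of them. Each triangle $T$ has at least one of the following properties.*

1. *It is **small**: $|T|\le1/(nt^2)$.*
2. *It is **flat**: for some $b\in\mathbb R$, we have $|f-b|\le50t$ on $T\cap\{\rho\le t\}$.*

The proof is in Appendix A. Its steps are as follows.

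1. **Barriers.** In a dyadic vertical slab, consider the segments that cross the slab inside windows of error at most $t$. Segments with distant values are disjoint, so they cut the slab into trapezoids.

2. **Light and heavy trapezoids.** A trapezoid on which $n\int\rho^2$ is below a fixed constant splits into a flat piece and a small piece. The remaining trapezoids are heavy, and there are $O(n\int_P\rho^2)$ of them at each dyadic level.

3. **Halving the slab.** When the slab is halved, a heavy trapezoid may meet many light ones. The barriers between consecutive light trapezoids lead to barriers across the original slab. This forces all but five in any consecutive run to merge into one flat trapezoid.

Theorem 1.2 follows by applying (5) to the flat triangles at each level $t\in\mathcal T$; see Appendix B.

## 5. Local Rates

Theorem 1.2 reduces a risk calculation to finding one good window at each point. In the next result, the local directions and exponents are arbitrary functions of location.

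**Theorem 5.1.** *Assume (2). Let $P\subseteq\Omega$ be a rectangle and $\beta>0$. Suppose that each $x\in P$ has an orthonormal pair $e_1(x),e_2(x)$ and exponents $\beta_1(x),\beta_2(x)\in(0,\infty]$ such that*

$$
\frac1{\beta_1(x)}+\frac1{\beta_2(x)}\le\frac1\beta,\qquad
|f^*(z)-f^*(x)|\le\sum_{j=1}^2|\langle z-x,e_j(x)\rangle|^{\beta_j(x)}\quad(z\in P).
$$

*A term with infinite exponent is omitted. Then*

$$
\mathbb E\int_P(\hat f-f^*)^2\le Cn^{-2\beta/(2\beta+1)}\log^5n .
$$

For $\beta\le1$ the power of $n$ is optimal, since the class contains the $\beta$-Hölder functions of one coordinate [24]. No smoothness is required outside $P$.

## 6. Global Rates

A function is *quasiconcave* if all its upper level sets $\{f\ge u\}$ are convex. Such a function need not be continuous.

**Theorem 6.1.** *Assume (2), and write $R_n=\mathbb E\int_\Omega(\hat f-f^*)^2$.*

*(a) If $f^*$ is constant on the interior of each of $k$ triangles tiling $\Omega$, then $R_n\le C(k/n)\log^5n$.*

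*(b) If $f^*$ has total variation at most $V$, then $R_n\le C(Vn^{-1/2}+n^{-1})\log^6n$.*

*(c) If $f^*$ is quasiconcave, then $R_n\le Cn^{-4/7}\log^4n$. For standard Gaussian noise and large $n$, every estimator has risk at least $cn^{-4/7}$ at some quasiconcave $f^*:\Omega\to[0,1]$.*

Parts (a) and (b) are planar counterparts of the degree-zero fast and slow rates in [4]. Part (a) needs no condition on the areas or angles of the triangles. These two powers of $n$ are familiar, and methods designed for either class need fewer logarithms. Here all three upper bounds come from one estimator and one inequality.

## 7. Discussion

### 7.1 Relation to previous work

**Pointwise analysis of TVD.** Chatterjee and Ghoshal [5] extend the minmax representation to graphs, and Zhang [27] proves elementwise bounds for two-dimensional TVD. These papers analyze TVD itself. Theorem 2.2 shows that, with fixed tuning, no change of windows or offsets in such a formula attains (3).

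**Bandwidth selection.** Coordinatewise anisotropy is treated in [16, 18], and for trees in [26]. Goldenshluger and Lepski [10] allow rotated kernels, and theirs is the closest earlier oracle bound. It involves an integrated bias, which averages the bias of the same kernel at other locations. A window suited only to the geometry at $x$ can have large integrated bias. Juditsky, Lepski and Tsybakov [13] exploit a varying orientation for compositions of Hölder functions. Serdyukova [22] gives pointwise lower bounds for one unknown global orientation.

**Geometric denoising.** Wedgelets [7], curvelets [3] and the adaptive windows of Polzehl and Spokoiny [21] give near-optimal results for specified classes of edges. We know of no earlier comparison, valid for every bounded signal, with the pointwise best convex window.

**Origins of the tools.** Section 3 combines known ideas:

- experts active on subsets [9];
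- fixed-point predictions against modification rules [2, 25];
- calibration on many subsets [12];
- averaging of online iterates [14].

Chatterjee and Goswami [6] used experts on subsets to obtain local oracle inequalities. Their bounds charge for the number of pieces in a partition. Theorem 4.1 is what allows the pointwise tradeoff to replace such a count.

The sets $J\cap(2x-J)$ are Macbeath regions. Theorem 4.1 is in the spirit of the economic cap covering theorem for convex bodies [1]. Its recursion over slabs is inspired by segment trees and binary space partitions of disjoint segments [20].

### 7.2 Further aspects and open directions

Our benchmark is of degree zero: it measures bias by oscillation. We do not prove the analogue for local polynomial approximation, where crossing windows need not carry similar polynomials. Nor do we treat the smaller bias functional of [4], which is defined through averages over subwindows. The covering argument uses planarity, and we make no claim in higher dimensions.

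We do not know the best power of $\log n$ in (3). The running time is polynomial but impractical, and a fast estimator with the same guarantee would be valuable.

## Appendix A. Proof of Theorem 4.1

Map $P$ affinely onto $\Omega$ and replace $n$ by $n|P|$. This preserves depths and $\rho$. We may therefore assume that $P=\Omega$ and that $n\ge2$ is real. Put

$$
\mu(A)=n\int_A\rho^2,\qquad c_0=1/256.
$$

Since $\rho\ge n^{-1/2}$, we have $\mu(\Omega)\ge1$. We use the words *small* and *flat* for arbitrary sets, with the meanings given in the theorem.

### A.1 Tiles and chains

A *tile* is a set

$$
S=\{(s,u):s\in I,\ |u-\gamma(s)|\le h\}\subset(0,1)^2 .
$$

Its *base* $I$ is a dyadic interval, its *axis* $\gamma$ is affine, and $h>0$. We identify affine functions with their graphs.

**Lemma A.1.** *There is a finite family of tiles containing, for each $x$ with $\rho(x)<1$, a tile $S_x$ such that*

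$$
|x_2-\gamma(x_1)|\le h/100,\qquad \operatorname{osc}_{S_x}f\le2\rho(x),\qquad
c_0\le n|S_x|\rho(x)^2\le2c_0,
$$

*where $x_1$ lies in the base of $S_x$.*

*Proof.* By Definition 1.1, there is an open convex set $K\subseteq\Omega$, symmetric about $x$, with $\operatorname{osc}_Kf\le2\rho(x)$ and $n|K|\ge1/(4\rho(x)^2)$.

Let $2w$ be its horizontal width and $2H$ the length of its vertical section through $x$. This section is the longest one, so $|K|\le4wH$. Let $\ell$ be the line through $x$ and a rightmost point of $\bar K$. By symmetry and convexity, $K$ contains all $(s,u)$ with

$$
|s-x_1|/w+|u-\ell(s)|/H<1.
$$

Choose a dyadic interval $I\ni x_1$ with $w/8<|I|\le w/4$. Set

$$
h_0=\frac{c_0}{2n|I|\rho(x)^2},\qquad \delta=\frac{10^{-5}}n.
$$

Then $h_0\ge100\delta$. Also $|I|H\ge|K|/32$, which gives $2h_0\le H/2$.

Choose $h\in\delta\mathbb Z\cap[h_0,2h_0]$. Obtain $\gamma$ by rounding the values of $\ell$ at the endpoints of $I$ to $\delta\mathbb Z$. The resulting tile lies in $K$ and has the stated properties. Its area is at least $c_0/n$, so only finitely many bases, and hence finitely many tiles, can occur. ∎

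Fix these tiles. Call $x$ *good* if $\rho(x)\le t$. Call a tile *good* if it equals $S_x$ for some good $x$.

**Lemma A.2.** *Each good point $x$ has a finite **chain** of good points $x^0=x,x^1,\dots,x^q$ with $x^{j+1}\in S_{x^j}$ and $\mu(S_{x^q})\ge c_0/4$. On all the tiles $S_{x^j}$ we have $|f-f(x)|\le4t$.*

*Proof.* If $\mu(S_{x^j})<c_0/4$, the average of $\rho^2$ over $S_{x^j}$ is less than $\rho(x^j)^2/4$. We can then choose $x^{j+1}\in S_{x^j}$ with $\rho(x^{j+1})<\rho(x^j)/2$. The process stops because $\rho\ge n^{-1/2}$. Consecutive tiles intersect, and their oscillations sum to at most $4t$. ∎

### A.2 Chords and cells

For each good tile $S$, fix a good representative $x$ with $S=S_x$. The *value* of $S$ is $f(x)$. On $S$, the function $f$ is within $2t$ of this value.

Fix a dyadic interval $I$, and call $I\times[0,1]$ its *slab*. Each good tile whose base contains $I$ gives a *chord* $\gamma$ over $I$, namely its axis restricted to $I$. The chord inherits the value of the tile, denoted by $v(\gamma)$. We add the bottom and top sides of the slab as chords with values $-\infty$ and $+\infty$. No tile meets these two.

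Order the finitely many chords by their height at the midpoint of $I$, breaking ties arbitrarily. Write $\prec$ for this order. We use two facts repeatedly:

- Distinct chords that meet have values within $4t$ of each other.
- If $\alpha\prec\beta$ and the two chords do not meet, then $\alpha<\beta$ throughout $I$.

For chords $\alpha,\beta$, write

$$
[\alpha,\beta]=\{(s,u):s\in I,\ \alpha(s)\le u\le\beta(s)\}.
$$

Define *markers* as follows. Let $\gamma_0$ be the bottom chord. Let $\gamma_{j+1}$ be the first chord after $\gamma_j$ whose value differs from $v(\gamma_j)$ by more than $20t$. Thus $\gamma_1$ immediately follows the bottom chord, and the last marker is the top chord.

Consecutive markers are disjoint. The trapezoids $R_j=[\gamma_j,\gamma_{j+1}]$ therefore cover the slab and have disjoint interiors. We call them *cells*. A cell is *light* if $\mu(R_j)<c_0/50$, and *heavy* otherwise.

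**Lemma A.3.** *Let $R=[\alpha,\alpha']$ be a light cell. Let $\beta$ be a chord with $\alpha\preceq\beta\preceq\alpha'$ and $\beta\le\alpha'$ on $I$. For every good $x\in[\alpha,\beta]$, there is a chord $\gamma$ with $\alpha\preceq\gamma\preceq\beta$ and $|f(x)-v(\gamma)|\le6t$.*

*Proof.* Follow the chain of $x$ up to the first tile whose base contains $I$, or to its end if there is no such tile. All earlier tiles lie in the slab, because intersecting dyadic intervals are nested. Let $U$ be the union of the tiles followed, intersected with the slab. It is connected, and $|f-f(x)|\le4t$ on it.

If $U$ meets $\alpha$ or $\beta$, take that chord as $\gamma$. Otherwise $U$ lies strictly between them, and so $U\subseteq R$. A light cell cannot contain the last tile of a chain. Hence we stopped at a tile whose base contains $I$. Its chord lies strictly between $\alpha$ and $\beta$, and its value is within $4t$ of $f(x)$. ∎

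**Lemma A.4.** *Every light cell is either flat or divided by a line into a flat piece and a small piece.*

*Proof.* Let $R=[\alpha,\alpha']$. If $|v(\alpha')-v(\alpha)|\le28t$, Lemma A.3 with $\beta=\alpha'$ shows that $R$ is flat.

Otherwise let $\beta$ be the immediate predecessor of $\alpha'$. Then $|v(\beta)-v(\alpha')|>8t$. Consequently $\beta<\alpha'$ on $I$, and no good tile meets both chords. By Lemma A.3, the piece $[\alpha,\beta]$ is flat. (It contains no good points if $\alpha$ is the bottom chord.) It remains to show that

$$
\Lambda:=n\big|[\beta,\alpha']\big|\le t^{-2}.
$$

Make an affine change of coordinates, preserving vertical lines, such that $I=[-1,1)$, $\alpha'=0$ and $\beta(0)=-1$. An affine function $p$ of constant sign on $I$ satisfies

$$
|p(s)-p(0)|\le|s|\,|p(0)|.
\tag{6}
$$

Since $\alpha,\beta<0$ on $I$ and $\alpha(0)\le-1$, this gives $|\beta(s)+1|\le|s|$ and $\alpha(s)\le-(1-|s|)$. Thus $R$ contains

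$$
Q=[-0.1,0.1]\times[-0.6,-0.4].
$$

In the new coordinates $[\beta,\alpha']$ has area $2$, which is fifty times the area of $Q$.

Let $z\in Q$ be good. Its vertical distances to $\beta$ and $\alpha'$ lie in $[0.3,0.7]$. The tile $S_z$ misses one of these chords, so its half-height satisfies $0.99h<0.7$. Its axis $\gamma$ therefore passes within vertical distance $0.01$ of $z$.

Suppose that the base of $S_z$ contains $I$. Then one of $p=\gamma-\beta$ and $p=\alpha'-\gamma$ is positive throughout $I$, and $p(z_1)\le0.71$. By (6),

$$
0<p(0)\le0.71/0.9<1.
$$

In either case $-1<\gamma(0)<0$. This contradicts the fact that $\beta$ and $\alpha'$ are consecutive chords.

So the base of $S_z$ is a proper dyadic subinterval of $I$, and $S_z$ has area at most $2h<2$. In the original coordinates this means $n|S_z|\le\Lambda$, whence $\rho(z)^2\ge c_0/\Lambda$.

Points of $Q$ that are not good have $\rho^2>t^2$. Combining the two cases,

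$$
c_0/50>\mu(R)\ge\mu(Q)\ge\tfrac1{50}\min\{\Lambda t^2,c_0\}.
$$

Therefore $\Lambda t^2<c_0<1$. ∎

### A.3 Merging light cells

**Lemma A.5.** *Over $[0,1)$, no two consecutive cells are light. For any other dyadic interval $I$, let $I^+$ be its parent and let $R^+$ be a cell over $I^+$. If $R_a,\dots,R_b$ are consecutive light cells over $I$, each meeting $R^+$, then $R_{a+2}\cup\dots\cup R_{b-3}$ is flat.*

*Proof.* *Step 1: extending a marker.* Suppose that the marker $\gamma_j$ over $I$ lies between two light cells. Follow the chain of its representative up to the first tile whose base strictly contains $I$, or to its end if there is none. Let $U_j$ be the union of these tiles, intersected with the slab of $I$.

The set $U_j$ is connected and contains $\gamma_j$. On it, $|f-v(\gamma_j)|\le4t$. It therefore misses $\gamma_{j-1}$ and $\gamma_{j+1}$, and lies strictly between them. Since $\mu(R_{j-1}\cup R_j)<c_0/4$, it cannot contain the last tile of the chain.

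We must thus have reached a tile whose base strictly contains $I$. This is impossible if $I=[0,1)$, which proves the first assertion. Otherwise that tile gives a chord $\gamma_j^*$ over $I^+$. Its restriction to $I$ lies in $U_j$. Both $v(\gamma_j^*)$ and all values of $f$ on $\gamma_j^*$ are within $4t$ of $v(\gamma_j)$.

*Step 2: position of the extensions.* Assume $b-a\ge5$, since the union in the statement is otherwise empty. Step 1 applies for $a+1\le j\le b$.

For $a+1\le j<b$, the connected set $U_{j+1}$ misses $\gamma_j^*$, because $|v(\gamma_{j+1})-v(\gamma_j)|>20t$. It contains $\gamma_{j+1}$, which lies above $\gamma_j^*$. Hence $\gamma_{j+1}^*>\gamma_j^*$ on $I$. These two chords cannot meet over $I^+$ either, so

$$
\gamma_j^*\prec\gamma_{j+1}^*.
\tag{7}
$$

The part of $R^+$ in the slab of $I$ is convex and meets both $R_a$ and $R_b$. It therefore meets $\gamma_{a+1},\dots,\gamma_b$. It also meets $\gamma_j^*$ for $a+2\le j\le b-1$, since this chord lies between $\gamma_{j-1}$ and $\gamma_{j+1}$ on $I$.

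*Step 3: values of the extensions.* Write $R^+=[\alpha,\alpha']$, and let $a+2\le j\le b-2$.

Suppose that $\gamma_j^*\succeq\alpha'$. By (7), both $\gamma_j^*$ and $\gamma_{j+1}^*$ are on or above $\alpha'$ at the midpoint of $I^+$. Both meet $R^+$, so both meet $\alpha'$. This gives $|v(\gamma_j)-v(\gamma_{j+1})|\le4t+2t+4t$, a contradiction. Hence $\gamma_j^*\prec\alpha'$.

If $\gamma_j^*\succeq\alpha$, the definition of markers gives $|v(\gamma_j^*)-v(\alpha)|\le20t$. If $\gamma_j^*\prec\alpha$, then $\gamma_j^*$ meets $\alpha$, because it meets $R^+$, and the same bound holds. In particular $v(\alpha)$ is finite, and

$$
|v(\gamma_j)-v(\alpha)|\le24t\qquad(a+2\le j\le b-2).
$$

Every chord between $\gamma_{a+2}$ and $\gamma_{b-2}$ in the order $\prec$ thus has value within $44t$ of $v(\alpha)$. Applying Lemma A.3 to each cell gives $|f-v(\alpha)|\le50t$ at the good points of $R_{a+2}\cup\dots\cup R_{b-3}$. ∎

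### A.4 Construction and counting

Let $H(I)$ be the number of heavy cells over $I$. At each dyadic level $l$,

$$
\sum_{|I|=2^{-l}}H(I)\le50\mu(\Omega)/c_0 .
\tag{8}
$$

We collect pieces of three kinds.

1. Split each light cell over $[0,1)$ by Lemma A.4. By Lemma A.5 there are at most $H([0,1))+1$ such cells.

2. Let $I$ have level $1\le l\le L$, and let $R^+$ be a heavy cell over $I^+$. The cells over $I$ that meet $R^+$ are consecutive. Group the light ones into maximal consecutive runs. By Lemmas A.4 and A.5, each run splits into at most eleven convex pieces, each flat or small. Keep their intersections with $R^+$.

3. Keep the heavy cells at level $L$. They have area at most $2^{-L}\le1/n$, so they are small.

To see that the pieces cover $[0,1)\times[0,1]$, choose at each level a cell containing a given point. If all these cells are heavy, the point lies in a piece of the third kind. Otherwise the first light cell places it in a piece of the first or second kind.

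Pieces from the same level have disjoint interiors. Almost every point therefore lies in at most $L+1$ pieces.

It remains to count the runs. A marker over $I$, other than the top and bottom chords, meets at most one marker over $I^+$. Otherwise it would meet two consecutive ones, whose values would then differ by at most $8t$. It therefore meets at most two cells over $I^+$.

Fix a cell $R$ over $I$. A cell over $I^+$ that meets both $R$ and another cell over $I$ must, by convexity, meet one of the interior markers bounding $R$. There are at most four such cells. Every other cell over $I^+$ that meets $R$ meets no other cell over $I$.

It follows that there are at most $H(I^+)+4H(I)$ intersecting pairs consisting of a heavy cell over $I^+$ and a heavy cell over $I$. For each $R^+$, the number of runs exceeds the number of such pairs involving $R^+$ by at most one. So there are at most $2H(I^+)+4H(I)$ runs over $I$.

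By (8), the total number of pieces is at most $C(L+1)\mu(\Omega)$. Each piece is an intersection of at most seven half-planes. Discard the pieces of area zero and triangulate the interiors of the others. This proves Theorem 4.1. ∎

## Appendix B. Proof of Theorem 1.2

Fix $P$ and $f$, and write $\rho=\rho_{f,P}$. If $n|P|<2$, then $\rho^2\ge1/2$, and the result follows from $|\hat f-f^*|\le1$. So assume $n|P|\ge2$. Then $\int_P\rho^2\ge1/n$.

With $g$ as in Proposition 3.2, put

$$
e=g-f^*,\qquad \xi=\rho+|f-f^*|,\qquad Z=\mathbb E\int_Pe^2,\qquad A=\int_P\xi^2 .
$$

By Jensen's inequality, the risk of $\hat f$ on $P$ is at most $Z$. It suffices to prove $Z\le CA\log^3n$.

Fix $t\in\mathcal T$, let $B_t=\{x\in P:\xi(x)>t\}$, and take the triangles given by Theorem 4.1. Consider a flat triangle $T$ with $T\setminus B_t$ nonempty. The oscillation of $f^*$ on $T\setminus B_t$ is at most $102t$. Hence there is an $a\in t\mathbb Z\cap[0,1]$ with

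$$
f^*\le a\le f^*+103t\quad\text{on }T\setminus B_t.
$$

Apply (5) with $\phi(u)=\min\{(u-a)_+,t\}$.

- On $T\setminus B_t$ we have $\phi(g)e\ge\phi(g)^2$, and $\phi(g)=t$ wherever $e>104t$.
- On $T\cap B_t$ the integrand in (5) is at least $-t|e|-t^2/2$.

It follows that

$$
t^2\,\mathbb E\big|\{x\in T\setminus B_t:e>104t\}\big|
\le\frac{C\log n}n+\mathbb E\int_{T\cap B_t}(2t|e|+t^2).
$$

A ramp of the second form gives the same bound for $\{e<-104t\}$.

Sum over the flat triangles, using the bounds on their number and overlap. Then add $t^2|T|\le1/n$ for each small triangle, and add $t^2|B_t|$. We obtain

$$
t^2\,\mathbb E\big|\{x\in P:|e|>104t\}\big|
\le CA\log^2n+C\log n\ \mathbb E\int_{B_t}(t|e|+t^2).
\tag{9}
$$

Since $|e|\le1$, the following bounds hold pointwise:

$$
e^2\le C\Big(n^{-2}+\sum_{t\in\mathcal T}t^2\mathbf 1\{|e|>104t\}\Big),\qquad
\sum_{t\in\mathcal T}t\,\mathbf 1_{B_t}\le2\xi,\qquad
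\sum_{t\in\mathcal T}t^2\mathbf 1_{B_t}\le2\xi^2 .
$$

Summing (9) over the $L$ values of $t$ and using the Cauchy–Schwarz inequality gives

$$
Z\le CA\log^3n+C\log n\,\sqrt{AZ}.
$$

The last term is at most $Z/2+CA\log^2n$. As $Z$ is finite, $Z\le CA\log^3n$. ∎

## Appendix C. Proofs of the Local and Global Rates

We use the elementary identity

$$
\big|\{(b_1,b_2)\in[0,1]^2:b_1b_2<s\}\big|=s\big(1+\log(1/s)\big),\qquad0<s\le1.
\tag{10}
$$

**Lemma C.1.** *For every open triangle $T\subseteq\Omega$ and every $v\ge1$,*

$$
|\{x\in T:D(x,T)<v\}|\le\frac{Cv\log n}n,\qquad
\int_T\min\{1,D(x,T)^{-1}\}\,dx\le\frac{C\log^2n}n .
$$

*Proof.* Let $b_1\le b_2\le b_3$ be the barycentric coordinates of $x$. Changing the first two by less than $b_1/2$ and $b_2/2$ respectively keeps the point in $T$. This describes a parallelogram centered at $x$, so $D(x,T)\ge2n|T|b_1b_2$. Now (10) gives the first bound. The second follows by summing over dyadic values of $v$, since $D\le n$. ∎

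### C.1 Proof of Theorem 5.1

Let $t=n^{-\beta/(2\beta+1)}$, and fix an interior point $x$ of $P$. Let $K$ be the open rectangle centered at $x$ with side length $t^{1/\beta_j(x)}$ in direction $e_j(x)$. Then $n|K|\ge t^{-2}$, the set $K$ lies in the unit disc about $x$, and $\operatorname{osc}_{K\cap P}f^*\le4t$.

For each pair of parallel sides of $P$, let $s_j$ be the distance from $x$ to the nearer side. Intersect $K$ with the two open strips centered at $x$, parallel to these sides, of half-widths $s_1$ and $s_2$.

The parallel sections of a symmetric convex set have lengths that do not increase away from its center. The two intersections therefore retain fractions at least $s_1$ and $s_2$ of the area. The resulting window lies in $P$ and is symmetric about $x$, so

$$
\rho_{f^*,P}(x)^2\le\min\{1,\ 25t^2/(s_1s_2)\}.
$$

By (10), the integral of the right side is at most $Ct^2\log^2n$. Apply Theorem 1.2. ∎

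### C.2 Proof of Theorem 6.1

**(a)** Use the interiors of the triangles as windows, and apply Lemma C.1 and Theorem 1.2.

**(b)** Starting from $\Omega$, split a dyadic square into four whenever its area exceeds $1/n$ and the variation of $f^*$ in its interior exceeds $n^{-1/2}$. There are at most $V\sqrt n$ splits at each level. The final partition thus has $N\le1+CV\sqrt n\log n$ squares.

Let $f$ equal the average of $f^*$ on each square. By the planar Poincaré inequality, the squared $L^2$ error on a square is at most $C$ times the square of the variation there. Squares with variation at most $n^{-1/2}$ therefore contribute at most $CVn^{-1/2}$ in total. Each other square contributes at most $1/n$. Lemma C.1 gives $\int\rho_{f,\Omega}^2\le CN\log^2n/n$. Apply Theorem 1.2 with this $f$.

**(c), upper bound.** Fix a dyadic $t\in[n^{-2/7},1]$. Put $q=\lceil(nt^2)^{1/3}\rceil$ and $E_j=\{f^*\ge jt\}$.

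We use the classical fact that a convex subset of $\Omega$ has inner and outer convex polygonal approximations with $O(q)$ sides and area error $O(q^{-2})$. Approximate $E_j$ from inside and $E_{j+1}$ from outside. Vertical lines through the vertices and boundary crossings split the difference of the polygons into $O(q)$ trapezoids. So $E_j\setminus E_{j+1}$ contains $O(q)$ open triangles that cover all but $O(q^{-2})$ of its area.

On these triangles the oscillation of $f^*$ is at most $t$. Apply Lemma C.1 with $v=t^{-2}$ and sum over the $O(1/t)$ values of $j$. For $\rho=\rho_{f^*,\Omega}$ this gives

$$
t^2|\{\rho>2t\}|\le Ct\Big(q^{-2}+\frac{q\log n}{nt^2}\Big)\le Cn^{-2/3}t^{-1/3}\log n .
$$

Summing over dyadic $t\ge n^{-2/7}$ yields $\int\rho^2\le Cn^{-4/7}\log n$. Apply Theorem 1.2.

**(c), lower bound.** Let $h=n^{-2/7}$. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^2$ and a small constant $\kappa>0$. For $\omega_{ij}\in\{0,1\}$, set

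$$
F_\omega(s,w)=w+\kappa h\sum_{i,j}\omega_{ij}\,\chi\Big(\frac s{\sqrt h}-i,\frac wh-j\Big),\qquad
f_\omega(x)=\frac{2+F_\omega(x_1,x_2-x_1^2)}4 .
$$

The sum is over the $\sqrt h\times h$ grid rectangles contained in $[0,1/2]^2$. For large $n$, their number has order $h^{-3/2}$.

For small $\kappa$, the function $f_\omega$ takes values in $[0,1]$ and $\partial_wF_\omega\ge1/2$. Each level curve of $F_\omega$ is then a graph $w=W(s)$. Implicit differentiation gives $W'=O(\kappa\sqrt h)$ and $W''=O(\kappa)$, so $s^2+W(s)$ is convex. The upper level sets of $f_\omega$ are epigraphs of these functions intersected with $\Omega$. Hence $f_\omega$ is quasiconcave.

The map $x\mapsto(x_1,x_2-x_1^2)$ preserves area, and its image contains $[0,1/2]^2$. The perturbations have disjoint supports, and each has squared $L^2$ norm of order $\kappa^2h^{7/2}=\kappa^2/n$. Under standard Gaussian noise, changing one $\omega_{ij}$ gives Kullback–Leibler divergence $O(\kappa^2)$ between the laws of the samples. Assouad's lemma [24, Chapter 2] gives the lower bound $ch^{-3/2}/n=cn^{-4/7}$. ∎
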